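\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}

\title{Cluster Stability Selection When the Clusters\\ Are Chosen From the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cluster stability selection \citep{FB} pools the subsample votes of correlated features. Its basic error guarantee requires clusters that are fixed in advance and a threshold above $1/2$. We remove both requirements for the lasso, and for every other method that works from sample means and covariances, in Gaussian designs with arbitrary covariance. Our main result is a finite-sample comparison inequality. In the limit, it says that every selection proportion is dominated in convex order by an explicit probit-normal law with the same mean. The lasso attains this law.

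The inequality bounds false discoveries at every threshold, simultaneously over all ways of clustering the features. If each noise feature is selected with probability at most $\theta$, then clusters of up to about $\theta^{-1/2}$ features may be chosen by any means, with no change to the procedure. Both the exponent $1/2$ and the Gaussian shape of the transition are exact. We also settle the question for arbitrary data and arbitrary methods: there, data-dependent clusters of size $m$ admit error control if and only if the threshold exceeds $1-2^{-m}$.
\end{abstract}

\section{Introduction}

\textit{Stability selection} \citep{MB} runs a feature selection method on many half-samples and keeps the features that win at least a proportion $\tau$ of the votes. Much of its appeal comes from an error bound. Consider the features that the base method selects with probability at most $\theta$, and suppose it selects $s$ of them on average. For $\tau>1/2$, the expected number of them that survive is at most
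\begin{equation}\label{eq:ss}
\frac{\theta s}{2\tau-1}
\end{equation}
\citep{SS}. Correlated proxies for one signal divide the votes among themselves, so that none of them may reach such a threshold. \citet{FB} address this with \textit{cluster stability selection}, which credits a cluster whenever any member is selected. They extend \eqref{eq:ss} to any fixed partition of the features.

The partition is seldom known. \citeauthor{FB} suggest estimating it, and some of the methods they list use the response \citep{BR,WSZ}. In their genetic application, the clusters are estimated from data that include the observations used for selection. The guarantee does not cover this. Nor does it cover the other natural remedy for vote splitting, which is to lower $\tau$. The proof of \eqref{eq:ss} needs two disjoint halves to agree, and agreement is forced only when a fixed feature or cluster holds a majority.

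We ask how much can be guaranteed once the clusters depend on the data. The following example shows that the answer depends sharply on the design.

\begin{example}\label{ex:noise}
Let the $n\times p$ matrix $X$ and the response $y$ have independent standard Gaussian entries. On a subsample $A$, select the first feature to enter the lasso path, that is, the maximizer of $|X_{Aj}^\top y_A|$. A fixed group of $m$ features receives on average a share $m/p$ of the votes. Now group the $m$ features with the largest $|X_{\cdot j}^\top y|$ in the full data, and let $p$ grow polynomially in $n$. We will show that this cluster of pure noise receives almost all of the votes if $m=p^{0.51}$. If $m=p^{0.49}$, even the best group of size $m$ receives a vanishing share. By contrast, if each feature is a rare variant carried by at most one observation, two noise features can collect three quarters of the votes.
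\end{example}

We briefly review related work. \citet{SS} obtain bounds below $1/2$ by assuming that the selection proportions have $r$-concave distributions. This assumption is supported empirically rather than derived from a model. \citet{BDB} study smaller subsamples, and \citet{MM} sharpen \eqref{eq:ss} by integrating along the regularization path. \citet{ZBT} avoid clusters altogether by measuring stability and error through subspaces, and so control a different quantity. The concentration bounds of \citet{SM} for bagged selection, and of \citet{Minsker} for U-statistics, are designed for subsamples that are a small fraction of the data. To our knowledge, no earlier bound applies to arbitrary data-dependent clusters.

Our main inequality is an analogue for subsampling of the Gaussian noise stability theorem of \citet{Borell}. The proof uses the test function of \citet{MN} and stochastic calculus in the spirit of \citet{Eldan}. The new step is a geometric argument showing that, for rotation-invariant statistics, discarding half of the rows acts like Gaussian noise at correlation $1/\sqrt2$. Known extensions of Gaussian inequalities to other product spaces require small influences or bounds on restrictions of the function \citep{MOO,KLM}. We need no such estimates for the selection rule, and our error term is small enough to sum over exponentially many features. The extremal law appears in the analysis of a bagged threshold rule by \citet{BY}. The constant $1-2^{-m}$ comes from the theorem of \citet{Kleitman} on unions of intersecting families.

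Our contributions and the structure of the paper are as follows.
\begin{itemize}
\item In Section \ref{sec:theory} we prove the comparison inequality (Theorem \ref{thm:main}) and show that the lasso attains it (Proposition \ref{prop:attain}).
\item In Section \ref{sec:control} we bound false discoveries for every threshold and every data-dependent clustering (Theorem \ref{thm:control}).
\item In Section \ref{sec:size} we determine how large the clusters can be (Theorem \ref{thm:size}). We also show that vote splitting in moderately large clusters can be overcome without identifying them (Corollary \ref{cor:low}).
\item In Section \ref{sec:free} we find the exact threshold when no assumptions are made (Theorem \ref{thm:free}).
\end{itemize}
First, Section \ref{sec:setup} sets out the notation.

\section{Stability Selection}\label{sec:setup}

Let $D=(X,y)$ be the data matrix, with rows $D_1,\dots,D_n$, and let $n=2k$. A subsample $A$ is a uniformly random ordered list of $k$ distinct indices from $[n]$, independent of $D$. A base procedure, possibly randomized, maps the rows $D_A$ to a set $\hat S(A)\subseteq[p]$. The selection proportions of a feature $j$ and a cluster $C\subseteq[p]$ are
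\[
\Pi_j:=\P\big(j\in\hat S(A)\mid D\big),\qquad
\Theta(C):=\P\big(C\cap\hat S(A)\neq\emptyset\mid D\big).
\]
These are the limits of the usual proportions as the number of subsamples grows. We return to finitely many subsamples in Section \ref{sec:finite}.

Following \citet{SS}, put
\[
p_j:=\E\Pi_j,\qquad L_\theta:=\{j:p_j\le\theta\},\qquad s:=\sum_{j\in L_\theta}p_j .
\]
We think of $L_\theta$ as the noise features. A cluster with selection probability at most $\theta$, in the sense of \citet{FB}, is necessarily a subset of $L_\theta$. Define
\begin{align*}
V_m(\tau)&:=\text{the largest number of disjoint sets $C\subseteq L_\theta$ with $|C|\le m$ and $\Theta(C)\ge\tau$},\\
\Theta^*_m&:=\max\{\Theta(C):C\subseteq L_\theta,\ |C|\le m\}.
\end{align*}
However a partition is chosen, $V_m(\tau)$ bounds the number of its noise clusters of size at most $m$ that are selected. Likewise, $\Theta_m^*$ bounds what $m$ noise features can add to the proportion of any cluster. Since $\Theta(C)\le\sum_{j\in C}\Pi_j$, we always have
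\begin{equation}\label{eq:trivial}
\E V_m(\tau)\le s/\tau .
\end{equation}
This is no improvement on the base procedure. By \textit{error control} we mean a bound in which, as in \eqref{eq:ss}, the factor multiplying $s$ vanishes as $\theta\to0$.

Throughout, $\Phi$ and $\phi$ are the standard Gaussian distribution function and density, and $z_u:=\Phi^{-1}(u)$.

\section{Theory}\label{sec:theory}

We show the following:
\begin{enumerate}[1.]
\item (Theorem \ref{thm:main}.) Up to a small error, no selection proportion is more dispersed than that of a one-sided $z$-test with the same selection probability.
\item (Proposition \ref{prop:attain}.) The lasso can be exactly this dispersed.
\end{enumerate}

\subsection{Selection Proportions Obey a Gaussian Comparison Inequality}

\begin{assumption}\label{as:data}
$D=Z\Gamma+G\Sigma^{1/2}$, where $Z$ is a fixed matrix with $n$ rows whose columns include the vector of ones, and $G$ has independent standard Gaussian entries. The matrices $\Gamma$ and $\Sigma\succeq0$ are arbitrary.
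\end{assumption}

If $Z$ is just the vector of ones, the rows of $(X,y)$ are i.i.d.\ Gaussian with any mean and covariance. This includes the proxy models analyzed by \citet{FB}. Because $\Sigma$ may be singular, we may also place $y$, the signal features, and any latent variables in $Z$, and condition on them. Their joint distribution is then unrestricted, and all probabilities, including $p_j$, are conditional on $Z$. For instance, this covers Gaussian features with a binary or nonlinear response that depends on only a few of them.

\begin{assumption}\label{as:method}
The $k$ positions in a subsample are partitioned into folds, each of size at least $k_{\min}$. The base procedure depends on $D_A$ only through the sums $\sum D_i$ and $\sum D_iD_i^\top$ within the folds.
\end{assumption}

With a single fold, this covers the lasso, with or without centering and standardization, and unions of its selected sets over many penalties. It also covers the randomized lasso, the elastic net, forward stepwise selection, best subset selection, and correlation screening. Several folds allow cross-validation within each subsample.

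Let $\kappa$ be the largest leverage of $Z$, that is, the largest diagonal entry of the projection onto its column span. The effective sample size is
\[
\nu:=\frac{k_{\min}}{2n\kappa}.
\]
For i.i.d.\ Gaussian rows and one fold, $\nu=n/4$. We assume $\nu\ge4$. For $\delta\in(0,2/5]$, set
\begin{equation}\label{eq:params}
\rho:=\frac{1+\delta}{\sqrt2},\qquad \sigma:=\sqrt{1-\rho^2},\qquad
\varepsilon:=\exp\Big\{-\frac{\nu\delta^2}{128\log(48/\delta)}\Big\}+ne^{-\nu/4}.
\end{equation}
For $\bar p\in[0,1]$ and a standard Gaussian $\xi$, the variable $Y:=\Phi\big((z_{\bar p}-\rho\xi)/\sigma\big)$ has mean $\bar p$. For $u\in(0,1)$, define
\begin{equation}\label{eq:psi}
\Psi_\rho(\bar p,u):=\E(Y-u)_+=\int_0^{\bar p}\Phi\Big(\frac{\sigma z_v-z_u}{\rho}\Big)\,dv .
\end{equation}
The second equality is verified at the end of Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:data} and \ref{as:method} hold. Let $\Pi$ be $\Pi_j$, $\Theta(C)$ or $1-\Theta(C)$ for a fixed $j$ or $C$, and let $\bar p=\E\Pi$. Then for all $\delta\in(0,2/5]$ and $u\in(0,1)$,
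\[
\E(\Pi-u)_+\le\Psi_\rho(\bar p,u)+\varepsilon .
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

Without $\varepsilon$, these inequalities say exactly that $\Pi$ is smaller than $Y$ in convex order. Neither $\rho$ nor $\varepsilon$ depends on $p$, on $\Sigma$, or on the tuning parameters. In particular, there is no condition on how strongly the features are correlated.

\subsection{The Lasso Attains the Extremal Law}

As $\nu/\log n\to\infty$, we can let $\rho\to1/\sqrt2$ and $\varepsilon\to0$ together. The limiting inequality cannot be improved for any $\bar p$ or $u$.

\begin{proposition}\label{prop:attain}
Fix $\bar p\in(0,1)$. Let there be one feature $x$, with $x_i$ and $y_i-x_i$ independent standard Gaussians. Select the feature if the minimizer of $\frac1{2k}\|y_A-x_Ab\|^2+\lambda|b|$ is nonzero, where $\lambda=1-z_{\bar p}\sqrt{3/k}$. Then $\E\Pi_1\to\bar p$ and $\E(\Pi_1-u)_+\to\Psi_{1/\sqrt2}(\bar p,u)$ for every $u\in(0,1)$.
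\end{proposition}
\begin{proof} See Appendix \ref{app:cons}. \end{proof}

\section{Cluster Stability Selection With Estimated Clusters}

\subsection{Error Control Holds at Every Threshold}\label{sec:control}

\begin{theorem}\label{thm:control}
Suppose Assumptions \ref{as:data} and \ref{as:method} hold. For $\theta,u\in(0,1)$, let
\[
R(u):=\frac{\Psi_\rho(\theta,u)}{\theta}\le\Phi\Big(\frac{\sigma z_\theta-z_u}{\rho}\Big).
\]
Then for every $m\ge1$ we have $\E\Theta_m^*\le mu+sR(u)+p\varepsilon$, and for every $\tau>mu$,
\begin{equation}\label{eq:control}
\E V_m(\tau)\le\frac{sR(u)+p\varepsilon}{\tau-mu}.
\end{equation}
\end{theorem}
\begin{proof} See Appendix \ref{app:cons}. \end{proof}

To compare this with earlier guarantees, take the limit $\rho=\sigma=1/\sqrt2$ and $p\varepsilon=0$. Then $R(1/2)=\theta/2$, so \eqref{eq:control} with $m=1$ and $u=1/2$ is precisely \eqref{eq:ss}. For fixed $u>1/2$ we have $R(u)=o(\theta)$, so \eqref{eq:control} improves on \eqref{eq:ss} by an unbounded factor as $\theta\to0$. Values $u<1/2$ give control at low thresholds and for estimated clusters, where \eqref{eq:ss} says nothing.

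\subsection{Clusters Can Have Up to $\theta^{-1/2}$ Features}\label{sec:size}

\begin{theorem}\label{thm:size}
Consider a sequence of problems satisfying Assumptions \ref{as:data} and \ref{as:method}, with $1/p\le\theta\to0$. Write $\ell:=\log(1/\theta)$.
\begin{enumerate}[(i)]
\item Suppose $\log(np)=o(\nu)$. For fixed $\tau\in(0,1]$ and $\alpha\in[0,1/2)$, and any $m\le\theta^{-\alpha}$,
\[
\E V_m(\tau)\le s\,\theta^{(1-\sqrt{2\alpha})^2-o(1)}+o(1/p).
\]
\item Suppose $\log^3(np)\le\nu$ and $s$ is bounded. If $\log m=\ell/2+(x+o(1))\sqrt{\ell/2}$ for a fixed $x\in\R$, then
\[
\E\Theta_m^*\le s\,\Phi(x)+o(1).
\]
\item The Gaussian model of Example \ref{ex:noise}, with $\theta=1/p$ and $s=1$, attains equality in (ii). Under the conditions of (ii), the cluster $C$ described there satisfies $\E\Theta(C)\to\Phi(x)$. If instead $m\ge p^{\alpha}$ for a fixed $\alpha>1/2$, then $\Theta(C)\to1$ in probability.
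\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:cons}. \end{proof}

For clusters of bounded size, part (i) with $\alpha\downarrow0$ gives the rate $s\theta^{1-o(1)}$. To first order in the exponent, choosing such clusters from the data costs nothing relative to \eqref{eq:ss}. Part (iii) shows that beyond size $\theta^{-1/2}$ no fixed threshold below $1$ is safe, even for the lasso with independent features.

The same bound shows that the clusters need not be found at all.

\begin{corollary}\label{cor:low}
In the setting of Theorem \ref{thm:size}(i), fix $0<\alpha<3-2\sqrt2$ and select $\{j:\Pi_j\ge\theta^\alpha\}$. This set meets every cluster $C$ with $\Theta(C)\ge\tau$ and $|C|\le\tau\theta^{-\alpha}$. The expected number of its members in $L_\theta$ is at most $s\theta^{c-o(1)}+o(1)$, where $c=(1-\sqrt{2\alpha})^2-\alpha>0$.
\end{corollary}
\begin{proof} See Appendix \ref{app:cons}. \end{proof}

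So ordinary stability selection at a low threshold keeps a representative of every cluster of this size that cluster stability selection would have found with the true partition.

\subsection{Without Assumptions, the Threshold Must Exceed $1-2^{-m}$}\label{sec:free}

The bound \eqref{eq:ss} requires only i.i.d.\ observations. In that generality, estimated clusters behave very differently.

\begin{theorem}\label{thm:free}
Fix $m\ge1$ and $\tau\in(0,1]$.
\begin{enumerate}[(i)]
\item Suppose $\tau>1-2^{-m}$. For i.i.d.\ rows from any distribution, any base procedure, and any $\theta\in[e^{-n},e^{-1}]$,
\[
\E V_m(\tau)\le\theta s\,\exp\Big\{\frac{10m\sqrt{\log(1/\theta)}}{\tau-1+2^{-m}}\Big\}.
\]
\item Suppose $\tau\le1-2^{-m}$. For every even $n\ge m$, there is a distribution of i.i.d.\ rows for which the base procedure of Example \ref{ex:noise} has $s=1$ at $\theta=n^{-3}$, and yet $\P(V_m(\tau)\ge1)\ge1-1/n$.
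\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:free}. \end{proof}

At $\tau=0.9$, for example, estimated clusters of three features admit assumption-free error control and clusters of four do not. Under Assumptions \ref{as:data} and \ref{as:method}, the limit rises from three to about $\theta^{-1/2}$.

\subsection{Choice of the Number of Subsamples}\label{sec:finite}

In practice $\Theta(C)$ is estimated by an average $\hat\Theta_B(C)$ over $B$ independent complementary pairs of subsamples.

\begin{proposition}\label{prop:finite}
Let a partition of $[p]$ depend arbitrarily on the data and on the $2B$ selected sets. For $t>0$, the expected number of its clusters $C\subseteq L_\theta$ with $|C|\le m$ and $\hat\Theta_B(C)\ge\tau+t$ is at most $\E V_m(\tau)+p^{m+1}e^{-2Bt^2}$.
\end{proposition}
\begin{proof}
Given $D$, $\hat\Theta_B(C)$ is a mean of $B$ independent variables in $[0,1]$ with expectation $\Theta(C)$. There are at most $p^m$ nonempty sets of size at most $m$. By Hoeffding's inequality, all of them satisfy $\hat\Theta_B(C)\le\Theta(C)+t$, except with probability $p^me^{-2Bt^2}$. The count is at most $V_m(\tau)$ on this event and at most $p$ otherwise.
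\end{proof}

Thus our bounds on false discoveries carry over to the implemented procedure once $B$ is a sufficiently large multiple of $m\log p/t^2$.

\section{Conclusion}\label{sec:conclusion}

For the lasso and related methods in Gaussian designs, stability selection needs neither a majority threshold nor clusters fixed in advance. Its error is governed by one probit-normal law, of which the classical bound is a special case. Clusters of up to about $\theta^{-1/2}$ features may be built from the correlations, from the response, or from the votes themselves. Without assumptions, the largest safe cluster size is instead the largest integer below $\log_2\{1/(1-\tau)\}$.

The constants in \eqref{eq:params} are conservative, so the bounds are sharp asymptotically but not at small sample sizes. Theorem \ref{thm:main} also does not cover discrete noise features, or methods such as the logistic lasso that use more than two moments. Theorem \ref{thm:free}(ii) shows that any extension to discrete features must restrict very rare variants.

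\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Our strategy is to reveal $G$ along a Brownian path and follow two martingales. One belongs to an arbitrary event about the full data, and the other to the vote of one subsample. The gradient of the first is independent of the subsample, and the gradient of the second is spread over many rows. Together these facts keep the cosine between the gradients below $\rho$.

For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $d:=p+1$. The two lemmas stated here are proved in Appendix \ref{app:support}.

\paragraph{Invariance.}
Write $\Pi=\E[h_A(G_A)\mid G]$, where $h_A:\R^{k\times d}\to[0,1]$ is the probability of the relevant event given $A$ and $G_A$. Let $\mathcal O_A$ be the group of $k\times k$ orthogonal matrices that are block diagonal with respect to the folds and satisfy $OZ_A=Z_A$. Replacing $G_A$ by $OG_A$ replaces $D_A$ by $OD_A$. This preserves the sums in Assumption \ref{as:method}, because $O$ fixes the vector of ones in each fold. Hence $h_A(Og)=h_A(g)$ for all $O\in\mathcal O_A$.

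Call $A$ \textit{regular} if, for every fold, the matrix formed by the corresponding rows of $Z$ has all leverages at most $1/\nu$.

\begin{lemma}\label{lem:regular}
$\P(A\text{ is not regular})\le ne^{-\nu/4}$.
\end{lemma}

\paragraph{The angle between the gradients.}
Put $c:=16\log(48/\delta)/\nu$ and $\eta:=e^{-\delta^2/(4c)}$, so that $\varepsilon=\sqrt\eta+ne^{-\nu/4}$. For $U\in\R^{n\times d}$ and $W\in\R^{k\times d}$, let $a_i:=\|U_{i\cdot}\|^2/\|U\|^2$ and $b_l:=\|W_{l\cdot}\|^2/\|W\|^2$, with $0/0:=0$. Define
\[
\Delta_1(U,A):=\sum_{i\in A}\min(a_i,c)-\sum_{i\notin A}\min(a_i,c),\qquad
\Delta_2(W):=\sum_{l=1}^k(b_l-c)_+ .
\]

\begin{lemma}\label{lem:angle}
For fixed $U$ and $W$, the following hold.
\begin{enumerate}[(i)]
\item If $\Delta_1(U,A)\le\delta$ and $\Delta_2(W)\le\delta$, then $\langle U_A,W\rangle\le\rho\|U\|\|W\|$.
\item $\P(\Delta_1(U,A)>\delta)\le\eta$.
\item If $A$ is a fixed regular subsample and $O$ is Haar distributed on $\mathcal O_A$, then $\P(\Delta_2(OW)>\delta)\le\eta$.
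\end{enumerate}
\end{lemma}

\paragraph{The test function.}
For independent standard Gaussians $\xi,\xi'$, let
\[
J(x,y):=\P(\xi\le z_x,\ \rho\xi+\sigma\xi'\le z_y),\qquad I(x):=\phi(z_x).
\]
Let $\varphi:=\sigma^{-1}\phi(z_x)\phi((z_y-\rho z_x)/\sigma)$ be the bivariate Gaussian density at $(z_x,z_y)$; it is symmetric in $x$ and $y$. Differentiating $J_x=\Phi((z_y-\rho z_x)/\sigma)$ and using symmetry gives
\begin{equation}\label{eq:hess}
J_{xx}=-\frac{\rho\varphi}{I(x)^2},\qquad J_{yy}=-\frac{\rho\varphi}{I(y)^2},\qquad
J_{xy}=\frac{\varphi}{I(x)I(y)}\le\frac{1}{\sigma\sqrt{2\pi I(x)I(y)}} .
\end{equation}
The inequality holds because $\varphi\le\min\{I(x),I(y)\}/(\sigma\sqrt{2\pi})$. So $J$ is increasing and concave in each argument. Since $J(0,y)=0$ and $J(1,y)=y$, it follows that $J(x,y)\ge xy$. We will also use $I''=-1/I$.

We claim that for every measurable $f:\R^{n\times d}\to[0,1]$,
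\begin{equation}\label{eq:borell}
\E[f(G)\Pi]\le J(\E f(G),\bar p)+\varepsilon .
\end{equation}
Replace $h_A$ by zero whenever $A$ is not regular. By Lemma \ref{lem:regular} this lowers the left side by at most $ne^{-\nu/4}$, and it does not increase $\bar p$. It therefore suffices to prove \eqref{eq:borell} with $\sqrt\eta$ in place of $\varepsilon$, assuming that $h_A$ is constant for irregular $A$. We may also assume that $f$ and all $h_A$ take values in a compact subinterval of $(0,1)$: compose them with $v\mapsto t+(1-2t)v$ and let $t\downarrow0$.

\paragraph{The martingales.}
Let $(G_t)_{t\in[0,1]}$ be a standard Brownian motion in $\R^{n\times d}$, independent of $A$, with $G_1=G$. For $t<1$, define the smooth functions
\[
F_t(g):=\E f(g+\sqrt{1-t}\,G'),\qquad H_{A,t}(g):=\E h_A(g+\sqrt{1-t}\,G''),
\]
where the expectations are over standard Gaussian matrices $G'$ and $G''$. Set
\[
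N_t:=F_t(G_t),\quad U_t:=\nabla F_t(G_t),\quad M_t:=H_{A,t}(G_{t,A}),\quad W_t:=\nabla H_{A,t}(G_{t,A}).
\]
Given $A$, $N$ and $M$ are bounded martingales with $dN_t=\langle U_t,dG_t\rangle$ and $dM_t=\langle W_t,dG_{t,A}\rangle$. They converge almost surely to $f(G)$ and $h_A(G_A)$ as $t\uparrow1$.

Let $P_t:=\|U_t\|^2/I(N_t)$ and $Q_t:=\|W_t\|^2/I(M_t)$. For $T<1$, It\^o's formula gives $\E\int_0^TP_t\,dt=2\E[I(N_0)-I(N_T)]$, and likewise for $Q$. Since $0\le I\le1/\sqrt{2\pi}$,
\begin{equation}\label{eq:energy}
\E\int_0^1P_t\,dt\le\sqrt{2/\pi},\qquad \E\int_0^1Q_t\,dt\le\sqrt{2/\pi}.
\end{equation}

Consider the events $\mathcal B_{1t}:=\{\Delta_1(U_t,A)>\delta\}$ and $\mathcal B_{2t}:=\{\Delta_2(W_t)>\delta\}$. We have
\begin{equation}\label{eq:rare}
\E[P_t\ind_{\mathcal B_{1t}}]\le\eta\,\E P_t,\qquad \E[Q_t\ind_{\mathcal B_{2t}}]\le\eta\,\E Q_t .
\end{equation}
The first inequality follows from Lemma \ref{lem:angle}(ii), since $(P_t,U_t)$ is independent of $A$. For the second, condition on $A$. If $A$ is irregular, then $Q_t=0$. Otherwise, note that $H_{A,t}$ inherits the invariance of $h_A$, so $\nabla H_{A,t}(Og)=O\nabla H_{A,t}(g)$. The law of $G_{t,A}$ is also invariant. Hence $(Q_t,W_t)$ has the same law as $(Q_t,OW_t)$ for an independent Haar element $O$ of $\mathcal O_A$, and Lemma \ref{lem:angle}(iii) applies.

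By It\^o's formula, the drift of $J(N_t,M_t)$ is
\begin{align*}
\tfrac12J_{xx}\|U_t\|^2+\tfrac12J_{yy}\|W_t\|^2+J_{xy}\langle U_{t,A},W_t\rangle
&\le J_{xy}\big(\langle U_{t,A},W_t\rangle-\rho\|U_t\|\|W_t\|\big)\\
&\le\frac{1-\rho}{\sigma\sqrt{2\pi}}\sqrt{P_tQ_t}\,\big(\ind_{\mathcal B_{1t}}+\ind_{\mathcal B_{2t}}\big).
\end{align*}
The first step uses \eqref{eq:hess} and the inequality of arithmetic and geometric means. The second uses Lemma \ref{lem:angle}(i) and the bound on $J_{xy}$. Now $1-\rho\le\sigma$. By the Cauchy--Schwarz inequality, \eqref{eq:energy} and \eqref{eq:rare}, the expected drift integrated over $[0,T]$ is at most
\[
\frac1{\sqrt{2\pi}}\cdot2\sqrt\eta\cdot\sqrt{2/\pi}\le\sqrt\eta .
\]
Letting $T\uparrow1$, we obtain
\[
\E[f(G)\Pi]\le\E J\big(f(G),h_A(G_A)\big)\le\E J(N_0,M_0)+\sqrt\eta\le J(\E f(G),\bar p)+\sqrt\eta .
\]
The last step uses $N_0=\E f(G)$, $\E M_0=\bar p$, and concavity in the second argument. This proves \eqref{eq:borell}.

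\paragraph{Conclusion.}
Take $f=\ind\{\Pi>u\}$ and $x=\P(\Pi>u)$. Since $J(x,\bar p)=\E[Y\ind\{\xi\le z_x\}]$,
\[
\E(\Pi-u)_+\le J(x,\bar p)-ux+\varepsilon=\E[(Y-u)\ind\{\xi\le z_x\}]+\varepsilon\le\E(Y-u)_++\varepsilon .
\]
It remains to verify \eqref{eq:psi}. Write $z=z_{\bar p}$. Then $Y>u$ exactly when $\xi<(z-\sigma z_u)/\rho$, so
\[
\frac{d}{dz}\E(Y-u)_+=\int_{-\infty}^{(z-\sigma z_u)/\rho}\frac{\phi(z)}{\sigma}\,\phi\Big(\frac{w-\rho z}{\sigma}\Big)\,dw=\phi(z)\,\Phi\Big(\frac{\sigma z-z_u}{\rho}\Big).
\]
Integrating from $z=-\infty$ gives \eqref{eq:psi}. \qed

\section{Proofs of Supporting Results for Theorem \ref{thm:main}}\label{app:support}

We will use the following bound twice. For every $t\in\R^n$,
\begin{equation}\label{eq:mgf}
\E\exp\Big\{\sum_{i=1}^nt_i\big(\ind\{i\in A\}-\tfrac12\big)\Big\}\le e^{\|t\|^2/4}.
\end{equation}
To see this, generate the set $A$ by pairing the indices at random and choosing one from each pair by a fair coin. Given the pairing, a pair $\{i,i'\}$ contributes the factor $\cosh((t_i-t_{i'})/2)\le\exp\{(t_i^2+t_{i'}^2)/4\}$.

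Let $r\ge1$ be the rank of $Z$. The leverages sum to $r$, so $r\le n\kappa$. Every fold size $k'$ therefore satisfies
\begin{equation}\label{eq:fold}
k'\ge k_{\min}=2n\kappa\nu\ge2r\nu\ge8r .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:regular}]
Leverages depend only on the column span, so we may take $Z$ to have $r$ orthonormal columns. Its rows satisfy $\sum_iZ_iZ_i^\top=I_r$ and $\|Z_i\|^2\le\kappa$.

We use the matrix Chernoff bound of \citet[Theorem 2.2]{Tropp}. Suppose $S$ is a sum of matrices sampled uniformly without replacement from a finite family of positive semidefinite $r\times r$ matrices of operator norm at most $\kappa$, and let $\mu=\lambda_{\min}(\E S)$. Then
\[
\P(\lambda_{\min}(S)\le\mu/2)\le r(2/e)^{\mu/(2\kappa)}\le re^{-\mu/(8\kappa)} .
\]
Apply this to the sum $S$ of $Z_iZ_i^\top$ over a fold of size $k'$, for which $\mu=k'/n\ge2\kappa\nu$. Except with probability $re^{-\nu/4}$, every leverage in the fold satisfies $Z_i^\top S^{-1}Z_i\le2\kappa/\mu\le1/\nu$. By \eqref{eq:fold} there are at most $n/r$ folds, and a union bound finishes the proof.
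\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:angle}]
Each statement is trivial if a matrix it involves is zero, so assume $\|U\|=\|W\|=1$. Write $\bar a_i:=\min(a_i,c)$.

(i) For $a,b\ge0$,
\[
2\sqrt{2ab}\le\min(2a+b,\,a+2b)=a+b+\min(a,b)\le a+b+\min(a,c)+(b-c)_+ .
\]
Also, $\sum_{i\in A}a_i\le1-\sum_{i\notin A}\bar a_i$. If $A=(i_1,\dots,i_k)$, then applying Cauchy--Schwarz to each row gives
\[
2\sqrt2\,\langle U_A,W\rangle\le\sum_{l=1}^k2\sqrt{2a_{i_l}b_l}\le2+\Delta_1(U,A)+\Delta_2(W)\le2+2\delta .
\]

(ii) Since $\sum_i\bar a_i^2\le c$, \eqref{eq:mgf} gives $\E e^{\lambda\Delta_1}\le e^{\lambda^2c}$. Apply Markov's inequality with $\lambda=\delta/(2c)$.

(iii) Within each fold, split the corresponding block of $W$ into its projection onto the column span of that fold's block of $Z$ and the remainder. Take singular value decompositions of both parts. Let $v_q\in\R^k$ list all the left singular vectors, extended by zero outside their folds, and let $w_q$ be the squared singular values. Then $\sum_qw_q=1$. Using $\|x+x'\|^2\le2\|x\|^2+2\|x'\|^2$ for the two parts,
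\[
\|(OW)_{l\cdot}\|^2\le\sum_qw_q\cdot2(Ov_q)_l^2\qquad\text{for every }l .
\]
Define the convex function $K(v):=\exp\{\frac{\nu}{16}\sum_l(2v_l^2-c)_+\}$. The map $b\mapsto\exp\{\frac\nu{16}\sum_l(b_l-c)_+\}$ is increasing and convex, so
\[
\E\exp\{\nu\Delta_2(OW)/16\}\le\sum_qw_q\,\E K(Ov_q).
\]

If $v_q$ comes from a projected part, then $Ov_q=v_q$. By regularity, its squared entries are at most $1/\nu\le c/2$. So $K(Ov_q)=1$.

Otherwise $Ov_q$ is uniform on the unit sphere of a subspace of $\R^{k'}$ of dimension at least $k'-r$, where $k'$ is the size of its fold. Let $P$ project onto this subspace and let $g\sim\mathcal N(0,I_{k'})$. Then $Ov_q$ has the law of $v:=Pg/\|Pg\|$, and $\E[g\mid v]=\chi v$ with $\chi:=\E\|Pg\|$. The Gaussian Poincar\'e inequality gives $\mathrm{Var}\|Pg\|\le1$, so $\chi^2\ge k'-r-1\ge k'/2$ by \eqref{eq:fold}. Put $t:=4\log(48/\delta)$, so that $c=4t/\nu\ge4t/k'$. Two applications of Jensen's inequality, the second using $\nu\le k'$, give
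\[
\E K(v)\le\E K(g/\chi)\le\Big(\E\exp\Big\{\frac{\nu}{k'}\cdot\frac{(g_1^2-t)_+}{4}\Big\}\Big)^{k'}
\le\big(\E e^{(g_1^2-t)_+/4}\big)^{\nu}.
\]
Since $\E e^{g_1^2/4}=\sqrt2$, the right side is at most $(1+\sqrt2\,\delta/48)^\nu\le e^{\nu\delta/32}$. Markov's inequality now gives $\P(\Delta_2(OW)>\delta)\le e^{-\nu\delta/32}\le\eta$.
\end{proof}

\section{Other Results}

\subsection{Proofs of Proposition \ref{prop:attain}, Theorems \ref{thm:control} and \ref{thm:size}, and Corollary \ref{cor:low}}\label{app:cons}

\begin{proof}[Proof of Proposition \ref{prop:attain}]
The variables $T_i:=(x_iy_i-1)/\sqrt3$ have mean $0$, variance $1$, and finite fourth moment. Let
\[
\xi_n:=n^{-1/2}\sum_{i=1}^nT_i,\qquad \xi_n':=n^{-1/2}\Big(\sum_{i\in A}T_i-\sum_{i\notin A}T_i\Big).
\]
The feature is selected when $|k^{-1}\sum_{i\in A}x_iy_i|>\lambda$. Apart from an event of vanishing probability, this is the event $\xi_n+\xi_n'>-\sqrt2z_{\bar p}$. By the central limit theorem for sampling without replacement \citep{Hajek}, the conditional law of $\xi_n'$ given $D$ converges almost surely to $\mathcal N(0,1)$. Hence $\Pi_1=\Phi(\sqrt2z_{\bar p}+\xi_n)+o_P(1)$. This converges in distribution to $Y$ with $\rho=1/\sqrt2$, and both claims follow because $\Pi_1$ is bounded.
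\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:control}]
The integrand in \eqref{eq:psi} increases with $v$. This gives the stated bound on $R(u)$, and also $\Psi_\rho(p_j,u)\le p_jR(u)$ for $p_j\le\theta$. By Theorem \ref{thm:main}, the variable $T:=\sum_{j\in L_\theta}(\Pi_j-u)_+$ therefore has $\E T\le sR(u)+p\varepsilon$. Every $C$ with $|C|\le m$ satisfies
\[
\Theta(C)\le\sum_{j\in C}\Pi_j\le mu+\sum_{j\in C}(\Pi_j-u)_+ .
\]
Hence $\Theta_m^*\le mu+T$. Summing over disjoint clusters gives $(\tau-mu)V_m(\tau)\le T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
We use the expansion $z_v=-\sqrt{2\log(1/v)}+o(1)$ as $v\to0$.

(i) Since $\log(np)=o(\nu)$, we can let $\delta\to0$ slowly enough that $p^2\varepsilon\to0$. Take $u=\tau\theta^\alpha/2$. Then $\tau-mu\ge\tau/2$ and
\[
\frac{\sigma z_\theta-z_u}{\rho}=-\sqrt{2\ell}\,\big(1-\sqrt{2\alpha}+o(1)\big).
\]
Apply \eqref{eq:control} and the bound $\Phi(-w)\le e^{-w^2/2}$ for $w\ge0$.

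(ii) Take $\delta=(\log np)^{-3/4}$, so that $p\varepsilon\to0$ and $\delta\sqrt\ell\to0$. Take $u=1/(m\ell)$. Then $mu\to0$ and $z_u=-\sqrt\ell-x/\sqrt2+o(1)$. It follows that $(\sigma z_\theta-z_u)/\rho\to x$, and the first bound in Theorem \ref{thm:control} gives the claim.

(iii) Condition on $y$ and $A$, and let $\bar A$ be the complement of $A$. The variables
\[
g_j:=X_{Aj}^\top y_A/\|y_A\|,\qquad g_j':=X_{\bar Aj}^\top y_{\bar A}/\|y_{\bar A}\|,\qquad j\in[p],
\]
are independent standard Gaussians. The full-sample scores are
\[
T_j:=X_{\cdot j}^\top y/\|y\|=wg_j+\sqrt{1-w^2}\,g_j',\qquad w:=\|y_A\|/\|y\|=2^{-1/2}+O_P(n^{-1/2}).
\]
The selected feature $j^*$ maximizes $|g_j|$, so $|g_{j^*}|=\sqrt{2\ell}+o_P(1)$, while $\xi:=\operatorname{sgn}(g_{j^*})g'_{j^*}$ is standard Gaussian. Since $\ell/n\to0$,
\[
|T_{j^*}|=\sqrt\ell+\xi/\sqrt2+o_P(1).
\]
The $T_j$ are themselves independent standard Gaussians. For fixed $t\neq0$, the number of $j$ with $|T_j|>\sqrt{2\log(p/m)}+t$ is binomial. Its mean divided by $m$ tends to $0$ if $t>0$ and to $\infty$ if $t<0$. So the $m$th largest $|T_j|$ equals
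\[
\sqrt{2\log(p/m)}+o_P(1)=\sqrt\ell-x/\sqrt2+o_P(1).
\]
Therefore $\E\Theta(C)=\P(j^*\in C)\to\P(\xi>-x)=\Phi(x)$. Because $C$ grows with $m$, the last claim follows by letting $x\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:low}]
The first claim holds because $\max_{j\in C}\Pi_j\ge\Theta(C)/|C|$. For the second, apply \eqref{eq:control} with $m=1$, threshold $\theta^\alpha$, and $u=\theta^\alpha/2$. Choose $\delta$ and bound $R(u)$ as in the proof of Theorem \ref{thm:size}(i), noting that $p\varepsilon/\theta^\alpha\le p^2\varepsilon\to0$. Finally, $c>0$ is equivalent to $\sqrt\alpha<\sqrt2-1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:free}}\label{app:free}

Here we treat $A$ as an unordered set and write $\E_A$ for the average over $A$ with $D$ fixed. Let $h_j(A)$ be the probability that $j\in\hat S(A)$, given $D$ and this set. It depends on $D$ only through $D_A$, and has mean $p_j$ for each $A$. We will show that almost all votes for a noise feature come from subsamples holding a weighted majority of the observations. The first step is a version of the inequality of \citet{Finner} in which the weights on subsets may depend on the data.

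\begin{lemma}\label{lem:balanced}
Let $\zeta\in(0,1)$, $\gamma\in(0,1/2]$, and $\beta=1/2+\gamma$. Let $\mathcal E_j$ be the event that some function $g$ of $A$ satisfies
\[
0\le g\le h_j,\qquad \E_Ag=\zeta,\qquad \omega_i:=\zeta^{-1}\E_A[g\ind\{i\in A\}]\le\beta\quad\text{for all }i .
\]
Then $\P(\mathcal E_j)\le\big(p_j\zeta^{-1-1/\gamma}\big)^{1/\beta}$.
\end{lemma}

\begin{proof}
Assume $\P(\mathcal E_j)>0$. On $\mathcal E_j$, take the feasible $g$ of least Euclidean norm, which is a measurable choice. Put $g=0$ elsewhere. Let
\[
f_i:=\P(\mathcal E_j\mid D_1,\dots,D_i)/\P(\mathcal E_j),\qquad x_i:=f_i/f_{i-1},
\]
with $0/0:=1$. Let $Q$ be the law of $(D,A)$ with density $f_ng/\zeta$ relative to the original law. Under $Q$, each $\log x_i$ is integrable because the $f_i$ are bounded. Also $\sum_i\log x_i=\log(1/\P(\mathcal E_j))$ almost surely, and $\E_Q[1/x_i]\le1$.

For fixed $A$, $\prod_{i\notin A}x_i$ is the density of a law for $D$ under which each $D_i$ with $i\in A$ has its original distribution, independently of the earlier rows. So $D_A$ keeps its law, and
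\[
\E_Q\prod_{i\in A}x_i^{-1}\le\zeta^{-1}\E\Big[h_j(A)\prod_{i\notin A}x_i\Big]=p_j/\zeta .
\]
Since $Q(i\in A\mid D)=\omega_i$, Jensen's inequality gives
\begin{equation}\label{eq:info}
\E_Q\sum_i\omega_i\log x_i\ge\log(\zeta/p_j).
\end{equation}

For $v\le1$, the supremum over $x>0$ of $(v-1)\log x-1/x+1$ is $(1-v)\log(1-v)+v\le v^2$. Taking $v=(\omega_i-1/2)/\gamma$ yields
\[
(\omega_i-\beta)\log x_i\le\gamma(1/x_i-1)+(\omega_i-1/2)^2/\gamma .
\]
Next, the density $g/\zeta$ is at most $1/\zeta$. By Jensen's inequality and \eqref{eq:mgf}, $\sum_it_i(\omega_i-1/2)\le\|t\|^2/4+\log(1/\zeta)$ for every $t$. The choice $t_i=2\omega_i-1$ gives $\sum_i(\omega_i-1/2)^2\le\log(1/\zeta)$. So the left side of \eqref{eq:info} is at most $\beta\log(1/\P(\mathcal E_j))+\gamma^{-1}\log(1/\zeta)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}(i)]
Let
\[
\ell:=\log(1/\theta)\in[1,n],\qquad \zeta:=\frac{\tau-1+2^{-m}}{2m}\le\frac14,\qquad \gamma:=\frac{1}{\zeta\sqrt\ell}.
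\]
The claimed bound is $\theta s\exp(5\sqrt\ell/\zeta)$. If $\gamma>1/2$, then $\ell<2\sqrt\ell/\zeta$, and the bound follows from \eqref{eq:trivial} and $\tau>1/2$. So assume $\gamma\le1/2$. Since $2-4\gamma\le1/\beta\le2$, Lemma \ref{lem:balanced} gives, for $j\in L_\theta$,
\[
\P(\mathcal E_j)\le p_j\theta\exp\{4\gamma\ell+3\gamma^{-1}\log(1/\zeta)\}\le p_j\theta\exp(5\sqrt\ell/\zeta).
\]
It now suffices to show that $\Theta(C)<\tau$ whenever $|C|\le m$ and $\mathcal E_j$ fails for every $j\in C$. For then $V_m(\tau)\le\sum_{j\in L_\theta}\ind_{\mathcal E_j}$.

Fix $D$ and such a set $C$. For each $j\in C$, we claim there is a probability vector $w^j$ on $[n]$ with
\begin{equation}\label{eq:majority}
\E_A\big[h_j(A)\ind\{w^j(A)\le\beta\}\big]<\zeta,\qquad\text{where }w^j(A):=\sum_{i\in A}w^j_i .
\end{equation}
If $\Pi_j<\zeta$, any vector works. Otherwise $\mathcal G:=\{g:0\le g\le h_j,\ \E_Ag=\zeta\}$ is nonempty, compact, and convex. Because $\mathcal E_j$ fails, $\min_{g\in\mathcal G}\max_w\E_A[g\,(w(A)-\beta)]>0$. By the minimax theorem, one vector $w^j$ makes this expectation positive for all $g\in\mathcal G$. If \eqref{eq:majority} failed, a multiple of $h_j\ind\{w^j(A)\le\beta\}$ would lie in $\mathcal G$ and give a contradiction.

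Couple $A$ with a uniformly random subset $A'$ of $[n]$ as follows. Order $[n]$ at random, let $A$ be the first $k$ indices, and let $A'$ be the first $N$, for an independent $N\sim\mathrm{Bin}(n,1/2)$. Each index lies in $A\setminus A'$ with probability $\E(k-N)_+/n\le1/(4\sqrt n)$. Therefore
\[
\P\big(w^j(A\setminus A')>\gamma\big)\le\frac1{4\gamma\sqrt n}\le\frac\zeta4 .
\]
The remaining step is the argument of \citet{Kleitman}. Each event $\{w^j(A')\le1/2\}$ is decreasing in $A'$. It has probability at least $1/2$, since $A'$ and its complement have the same law. Decreasing events are positively correlated under a product measure (the Harris--Kleitman inequality), so these events hold for all $j\in C$ with probability at least $2^{-m}$. If $w^j(A')\le1/2$ and $w^j(A\setminus A')\le\gamma$, then $w^j(A)\le\beta$. Combining these facts with \eqref{eq:majority},
\[
\Theta(C)\le m\zeta+\P\big(w^j(A)>\beta\text{ for some }j\in C\big)\le\tfrac54m\zeta+1-2^{-m}<\tau . \qedhere
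\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}(ii)]
Let $p=n^3$. Let row $i$ of $X$ be the standard basis vector with a uniformly random index $j_i\in[p]$, and let $y_i$ be an independent standard Gaussian. By symmetry $p_j=1/p$ for every $j$, so $L_\theta=[p]$ and $s=1$.

With probability at least $1-1/n$, the indices $j_i$ are distinct. On this event, a subsample selects $j_i$ for the observation $i\in A$ with the largest $|y_i|$. Let $C$ consist of the features $j_i$ of the $m$ observations with the largest $|y_i|$ in the full data. Then $C$ receives a vote unless $A$ misses all $m$ of them, which has probability
\[
\prod_{l=0}^{m-1}\frac{(k-l)_+}{n-l}\le2^{-m}.
\]
Hence $\Theta(C)\ge1-2^{-m}\ge\tau$.
\end{proof}

\end{document}
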